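# Kernel-based classifiers and the dimension of the sample space

Claude

*Autonomous unpublished manuscript*

**Summary:** Let $X$ be a random element of a compact metric space $M$, and let $Y$ be its label. The kernel rule is known to be universally consistent when $M$ is a Riemannian manifold. We ask on which spaces such a theorem can hold if the kernel may be designed freely, provided that it is continuous, symmetric, nonnegative and of vanishing bandwidth. The answer is topological. Pairs of observations can be classified consistently with a product kernel if and only if $M$ is a countable union of finite-dimensional closed sets. A connected, locally connected homogeneous space carries a consistent invariant kernel rule if and only if it is a Riemannian manifold on which the group acts by isometries. Kernel regression can be made consistent for all integrable responses if and only if $M$ has finite dimension.

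AMS subject classification: Primary: 62G20, 62G08; Secondary: 54F45
Key words and phrases: Classification, kernel rule, universal consistency, covering dimension

## 1 Introduction

Directions, rotations and landmark shapes are described by finitely many parameters, although they do not form vector spaces. Curves, outlines and probability distributions admit no such description. In both situations a common way to classify is to choose a similarity kernel suited to the sample space and to take a weighted vote among the observations. On a compact Riemannian manifold, Pelletier (2005) built such a kernel from the geodesic distance and the volume density, and Loubes and Pelletier (2008) proved that the resulting rule is strongly consistent for every distribution. For functional data, kernels are usually built from semi-metrics, such as the distance between finite-dimensional projections (Ferraty and Vieu, 2006).

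The limits of local voting are well studied when the vote is taken over the balls of a given metric. The moving window rule may fail in function spaces (Abraham et al., 2006). Averages over balls are bounded in $L^1$, uniformly in the measure and the radius, exactly when a Besicovitch-type packing condition holds (Aldaz, 2019; see also Assouad and Quentin de Gromard, 2006). The nearest neighbor rule is universally consistent in a complete separable space exactly when the metric has $\sigma$-finite Nagata dimension (Preiss, 1983; Cérou and Guyader, 2006; Collins et al., 2020; Pestov, 2025). These results leave open the possibility that a better kernel would succeed. Indeed, the kernel of Loubes and Pelletier is in general not a function of the distance, and other types of classifier are universally consistent on every separable metric space (Hanneke et al., 2021). To our knowledge, no obstruction valid for all choices of the metric and of the kernel has been found. The purpose of this paper is to exhibit one, and to show that it is the only one.

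Recall the setting (Devroye et al., 1996). A classifier $g_n$ is computed from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with values in $M\times\{0,1\}$. Its probability of error is
$$L(g_n)=\mathbb P\big(g_n(X)\neq Y\mid (X_1,Y_1),\dots,(X_n,Y_n)\big),$$
and $L^\star$ denotes the Bayes risk. The rule is *universally consistent* if $\mathbb E L(g_n)\to L^\star$ for every distribution. It is *strongly* so if $L(g_n)\to L^\star$ almost surely for every distribution. At the other extreme, we say that the rule *breaks down* if, for every $\gamma>0$, some distribution satisfies
$$L^\star=0\qquad\text{and}\qquad \limsup_{n\to\infty}\mathbb E L(g_n)\ge 1-\gamma .$$

The consistency proof of Loubes and Pelletier rests on a covering inequality, their Lemma 4.3. We show that such an inequality, for any continuous kernel of small bandwidth, bounds the topological dimension. For indicators of balls this follows from a classical argument: a maximal separated set yields a cover, and in high dimension some point lies in many of its members. For a continuous kernel, that point may lie where all the kernel values are negligible. We construct instead a point that influences separated sets at many levels of the kernel simultaneously. This construction, together with the sharp Young inequality in the invariant case, yields three converses to their theorem.

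Section 2 recalls the notion of dimension and defines the class of kernels. The results are stated and discussed in Section 3, and proved in Section 4.

## 2 Notation and definitions

Let $(M,\rho)$ be a nonempty compact metric space, and let $B(p,r)$ be the closed ball of center $p$ and radius $r$. Products of spaces carry the maximum metric.

The *multiplicity* of a family of sets is the largest number of its members having a common point. The *dimension* $\dim Z$ of a nonempty closed set $Z$ is the least $d$ such that, for every $\varepsilon>0$, $Z$ has a finite cover of multiplicity at most $d+1$ by relatively open sets of diameter at most $\varepsilon$. It is infinite if there is no such $d$. It depends only on the topology, and takes the usual value on manifolds and on Euclidean balls. We use two classical facts (Hurewicz and Wallman, 1941).

* *Sum theorem.* A compact metric space that is a countable union of closed sets of dimension at most $d$ has dimension at most $d$.
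* *Embedding theorem.* A compact metric space of finite dimension $d$ is homeomorphic to a subset of $\mathbb R^{2d+1}$.

The space $M$ is *strongly countable-dimensional* if it is a countable union of finite-dimensional closed sets. An infinite-dimensional compact convex subset of a Banach space is not of this kind. This follows from Baire's theorem, since each of its nonempty relatively open subsets contains affine balls of every dimension.

A *kernel* on $M$ is a continuous symmetric function $K:M\times M\to[0,\infty)$ such that $K(p,p)>0$ for all $p$. Its *bandwidth* is
$$h(K)=\sup\{\rho(p,q):K(p,q)>0\}.$$
A sequence of kernels $(K_n)$ is *admissible* if $h(K_n)\to0$. By compactness, admissibility does not depend on the metric chosen to define the topology. No shape, normalization or rate is imposed. On a Riemannian manifold of dimension $d$, the kernels
$$K_n(p,q)=\frac{1}{\theta_p(q)\,h_n^d}\,K\!\left(\frac{d_g(p,q)}{h_n}\right),\qquad h_n\to0, \tag{2.1}$$
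of Loubes and Pelletier are admissible, because the volume density $\theta_p(q)$ is symmetric.

The *product* of two kernels is $(K\otimes K')((p,p'),(q,q'))=K(p,q)K'(p',q')$. A *profile* is a continuous nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and nowhere else. Taking products, or composing with a profile, preserves admissibility. A kernel is *invariant* under a group $G$ of homeomorphisms if $K(gp,gq)=K(p,q)$ for all $g\in G$.

For a finite measure $\mu$, write $K\mu(p)=\int K(p,q)\,\mu(\mathrm dq)$. This function is positive on the support of $\mu$. The *covering constant* of $K$ is
$$\kappa(K)=\sup_{\mu}\,\sup_{q\in M}\int_M\frac{K(p,q)}{K\mu(p)}\,\mu(\mathrm dp), \tag{2.2}$$
where $\mu$ ranges over the nonzero finite measures. Lemma 4.3 of Loubes and Pelletier (2008) says that $\kappa$ is bounded on the kernels (2.1).

## 3 Kernel classification rule

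The rule based on an admissible sequence $(K_n)$ is
$$g_n(p)=\begin{cases}1,&\text{if }\ \sum_{i=1}^n(2Y_i-1)K_n(p,X_i)>0,\\ 0,&\text{otherwise.}\end{cases} \tag{3.1}$$
On a manifold, consistency survives a change of profile, and it survives the passage to several covariates through a product kernel. The first theorem identifies the spaces on which either property can be achieved.

**Theorem 3.1** *For a compact metric space $M$, the following are equivalent.*

*(i) $M$ is strongly countable-dimensional.*

*(ii) For some admissible sequence, the rule based on $K_n\otimes K_n$ is universally consistent on $M^2$.*

*(iii) For some admissible sequence, the rule based on $\phi\circ K_n$ is universally consistent on $M$ for every profile $\phi$.*

*(iv) For some admissible sequence, the rule based on $(\phi\circ K_n)^{\otimes k}$ is strongly universally consistent on $M^k$ for every profile $\phi$ and every $k\ge1$.*

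*If (i) fails, the rule based on $K_n\otimes K_n'$ breaks down for any two admissible sequences.*

The negative statement applies in any space containing a compact set that violates (i), in particular in every infinite-dimensional Banach manifold. Thus no product of admissible kernels classifies pairs of curves with universal consistency, whatever metric or volume correction is used, and however slowly the bandwidths decrease.

Spheres, rotation groups, and the Stiefel and Grassmann manifolds are homogeneous, and the kernel (2.1) respects their symmetries. The second theorem shows that, for invariant kernels, the Riemannian setting is forced.

**Theorem 3.2**

*(a) Let $M$ be a connected and locally connected compact metric space, and let $G$ be a transitive group of homeomorphisms of $M$. Some admissible sequence of $G$-invariant kernels gives a universally consistent rule if and only if $M$ has the structure of a smooth Riemannian manifold on which $G$ acts by isometries.*

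*(b) Let $M$ be an infinite-dimensional compact convex subset of a Banach space. The rule breaks down for every admissible sequence such that $K_n(p,q)$ depends only on $p-q$.*

For example, let $P_d$ be the projection on the first $d$ vectors of an orthonormal basis of an infinite-dimensional separable Hilbert space. The kernels
$$\phi\big((1-\|P_{d_n}(p-q)\|/h_n)_+\big),\qquad d_n\to\infty,\quad h_n\to0,$$
are admissible on each compact set, since $P_d$ tends to the identity uniformly on compact sets. By (b), no deterministic choice of such $d_n$ and $h_n$ is universally consistent. In contrast, Biau et al. (2005) obtain universal consistency for a nearest neighbor rule whose projection dimension is selected from the data.

The third theorem needs neither products nor invariance. For a real response $Y$, put $\eta(p)=\mathbb E[Y\mid X=p]$ and
$$\eta_n(p)=\frac{\sum_{i=1}^nY_iK_n(p,X_i)}{\sum_{i=1}^nK_n(p,X_i)},\qquad \frac00=0 .$$
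Following Stone (1977), we call this estimate universally consistent if $\mathbb E|\eta_n(X)-\eta(X)|^r\to0$ whenever $r\ge1$ and $\mathbb E|Y|^r<\infty$.

**Theorem 3.3** *Let $M$ be a compact metric space of dimension $d\le\infty$.*

*(a) With the infimum taken over all admissible sequences,*
$$\frac1{16}\log_2\frac{d+1}{32}\ \le\ \inf_{(K_n)}\ \liminf_{n\to\infty}\kappa(K_n)\ \le\ 16(d+1).$$

*(b) Some admissible sequence gives a universally consistent regression estimate if and only if $d<\infty$. If $d=\infty$, then for every admissible sequence there are a discrete distribution $\mu$ of $X$ and a response $Y=\eta(X)$, with $\mathbb E|Y|=1$, such that*
$$\limsup_{n\to\infty}\int_M|\eta_n-\eta|\,\mathrm d\mu=\infty\quad\text{with probability one.}$$

On a manifold, the upper bound in (a) involves no curvature. It also shows that invariance has a cost: by Lemma 4.5, invariant kernels of small bandwidth on the $d$-torus have covering constants exponential in $d$. Continuity is essential for the lower bound, since the indicator that two points share a cell of a finite partition has covering constant $1$ on every space.

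Two questions are not settled here. We do not know whether condition (i) of Theorem 3.1 remains necessary when one fixed, non-invariant sequence of kernels is applied to a single covariate with binary labels. Nor do we know the true order of growth in Theorem 3.3(a).

## 4 Proofs

Section 4.1 contains the topological construction. Section 4.2 gives a criterion for breakdown and treats translation-invariant kernels. The three theorems are deduced in Sections 4.3 to 4.5.

### 4.1 Covering multiplicity

For a closed set $Z\subset M$ and $\varepsilon>0$, let $m_\varepsilon(Z)$ be the least multiplicity of a finite family of open subsets of $M$, of diameter at most $\varepsilon$, that covers $Z$. In particular $m_\varepsilon(\emptyset)=0$. Restricting covers to $Z$ shows that, for nonempty $Z$,
$$\sup_{\varepsilon>0}m_\varepsilon(Z)\ge\dim Z+1. \tag{4.1}$$
The first lemma is an observation of Gromov (1988); see also Balitskiy and Berdnikov (2020, Theorem 2.1).

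**Lemma 4.1** *Let $Z$ be a nonempty closed set.*

*(a) If $Z$ is the union of closed sets $A_1,\dots,A_N$ with $A_s\cap A_{s'}=\emptyset$ for $|s-s'|\ge2$, then $m_\varepsilon(A_s)\ge m_\varepsilon(Z)/2$ for some $s$.*

*(b) Every continuous $f:Z\to\mathbb R$ has a level set $A$ with $m_\varepsilon(A)\ge m_\varepsilon(Z)/2$.*

**Proof:** (a) The sets of odd index have pairwise disjoint open neighborhoods, and so do those of even index. Intersect an optimal cover of each $A_s$ with its neighborhood. The resulting sets cover $Z$ with multiplicity at most $2\max_s m_\varepsilon(A_s)$.

(b) Let $m$ be the largest value of $m_\varepsilon$ on a level set. By compactness, an open cover of $f^{-1}(c)$ also covers $f^{-1}(I)$ for some open interval $I$ containing $c$. Hence the range of $f$ is covered by finitely many consecutive closed intervals whose preimages all satisfy $m_\varepsilon\le m$. Apply (a) to these preimages. □

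The next lemma finds a large set, all of whose points lie at the edge of many separated kernel neighborhoods.

**Lemma 4.2** *Let $K$ be a kernel with $2h(K)\le\varepsilon$, and let $Z$ be a nonempty closed set on which $K(p,p)=1$. Let $0<t<1$, and let $\ell\ge1$ be an integer. There are a finite set $S\subset Z$ and a closed set $Z'\subset Z$ such that:*

*(a) $K(x,x')\le t$ for distinct $x,x'\in S$;*

*(b) $K(x,z)\le t$ for all $x\in S$ and $z\in Z'$;*

*(c) for each $z\in Z'$, at least $\ell$ points $x\in S$ satisfy $K(x,z)\ge t/2$;*

*(d) $m_\varepsilon(Z')\ge m_\varepsilon(Z)/2-\ell$.*

**Proof:** Take a maximal set $\{x_1,\dots,x_N\}\subset Z$ with $K(x_i,x_j)\le t$ for $i\ne j$. It is finite because $K>t$ near the diagonal of $Z\times Z$. Put $f_0=0$ and
$$f_s(z)=\max_{i\le s}K(x_i,z).$$
By maximality, $f_N>t$ on $Z$. Choose numbers $t=\tau_0>\tau_1>\dots>\tau_N>t/2$, and define the closed sets
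$$A_s=\{z\in Z:\ f_{s-1}(z)\le\tau_{s-1},\ f_s(z)\ge\tau_s\},\qquad 1\le s\le N.$$
They cover $Z$, as is seen by taking the first $s$ with $f_s(z)\ge\tau_s$. If $z\in A_s$ and $s'\ge s+2$, then $f_{s'-1}(z)\ge\tau_s>\tau_{s'-1}$, so that $z\notin A_{s'}$. By Lemma 4.1(a), we can fix $s$ with $m_\varepsilon(A_s)\ge m_\varepsilon(Z)/2$.

Let $S=\{x_1,\dots,x_{s-1}\}$. Let $C$ be the closed set of all $z\in M$ such that $K(x,z)\ge t/2$ for at least $\ell$ points $x\in S$, and put $Z'=A_s\cap C$. Properties (a), (b) and (c) hold by construction.

The open sets
$$\{z\in M:K(x_i,z)>t/2\}\setminus C,\qquad 1\le i\le s,$$
cover $A_s\setminus Z'$. Their diameters are at most $2h(K)$, and their multiplicity is at most $(\ell-1)+1$. Adding an optimal cover of $Z'$ gives $m_\varepsilon(A_s)\le m_\varepsilon(Z')+\ell$, which proves (d). □

**Proposition 4.3** *Let $J\ge1$ be an integer, let $Z$ be a closed set with $\dim Z+1\ge8\cdot4^J$, and let $(K_n)$ be admissible. For all large $n$, there are a point $q\in Z$ and disjoint sets $S_1,\dots,S_J\subset Z\setminus\{q\}$, with $|S_j|=4^j$, having the following property. If $\sigma$ is the measure giving mass $2^{-j}$ to each point of $S_j$, then*
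$$K_n(p,q)>2^{-j-3}\,K_n\sigma(p)\qquad\text{for all }p\in S_j,\ 1\le j\le J. \tag{4.2}$$

**Proof:** By (4.1), there is $\varepsilon>0$ with $m_\varepsilon(Z)\ge8\cdot4^J$. Let $K=K_n$, where $2h(K_n)\le\varepsilon$. By Lemma 4.1(b), the function $p\mapsto K(p,p)$ is constant on a closed set $Z_J\subset Z$ with $m_\varepsilon(Z_J)\ge4^{J+1}$. Since (4.2) is homogeneous in $K$, we may assume that this constant is $1$.

For $j=J,J-1,\dots,1$, apply Lemma 4.2 to $Z_j$ with $t=4^{-j}$ and $\ell=4^j$. This gives a finite set $T_j\subset Z_j$ and a closed set $Z_{j-1}\subset Z_j$. Inductively,
$$m_\varepsilon(Z_{j-1})\ge\tfrac12\,4^{j+1}-4^j=4^j .$$
In particular $Z_0$ is not empty. Pick $q\in Z_0$, and let $S_j$ consist of $4^j$ points $p\in T_j$ satisfying
$$K(p,q)\ge4^{-j}/2. \tag{4.3}$$
The point $q$ and the sets $S_i$ with $i<j$ lie in $Z_{j-1}$. By Lemma 4.2(b), the set $Z_{j-1}$ is disjoint from $T_j$. By (a) and (b) of that lemma,
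$$K(p,p')\le4^{-\max(i,j)}\qquad\text{for distinct }p\in S_j,\ p'\in S_i .$$
Since $\sigma(S_i)=2^i$, every $p\in S_j$ satisfies
$$K\sigma(p)\le2^{-j}+4^{-j}\sum_{i\le j}2^i+\sum_{i>j}2^i4^{-i}<4\cdot2^{-j}.$$
Together with (4.3), this gives (4.2). □

### 4.2 Auxiliary results

An *$R$-hub* for a kernel $K$ is a pair $(\alpha,q)$, where $\alpha$ is a finitely supported probability measure and $q$ is a point outside its support, such that
$$K(p,q)>R\,K\alpha(p)\qquad\text{for all }p\in\operatorname{supp}\alpha .$$
Thus a mass $1/R$ placed at $q$ outvotes the whole of $\alpha$. We say that the hub lies in $V$ if $V$ contains $q$ and $\operatorname{supp}\alpha$.

The next lemma adapts the construction of Preiss (1979), in which a measure on a Cantor set is dominated by a discrete measure. Collins et al. (2020) and Pestov (2025) use that construction for nearest neighbors.

**Lemma 4.4** *Let $(K_n)$ be admissible, and let $F\subset M$ be closed and nonempty. Suppose that, for every $R>0$ and every nonempty relatively open $V\subset F$, the kernel $K_n$ has an $R$-hub in $V$ for all large $n$. Then the rule (3.1) breaks down.*

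**Proof:** Fix $\gamma\in(0,1)$. We construct finitely supported probability measures $\mu_k$ on $F$ and radii $r_k>0$, such that the balls $B(a,2r_k)$, $a\in\operatorname{supp}\mu_k$, are disjoint. Call them the *cells of order $k$*. Start with a Dirac mass $\mu_0$ and $r_0=1$.

Suppose that $\mu_{k-1}=\sum_aw_a\delta_a$ and $r_{k-1}$ are given. Choose $n_k$ so large that:

* $h(K_{n_k})$ is less than the distance between any two distinct cells of order $k-1$;
* each set $F\cap B(a,r_{k-1})$ contains a $4^k$-hub $(\alpha_a,q_a)$ for $K_{n_k}$;
* the numbers $\lambda_a=n_k\gamma2^{-k}w_a$ are all at least $k$.

Put
$$\mu_k=\sum_aw_a\alpha_a,\qquad \nu_k=\sum_aw_a\delta_{q_a}.$$
Choose $r_k\le r_{k-1}/2$ so small that the cells of order $k$ are disjoint and contain none of the points $q_a$. By continuity, we can also require that
$$K_{n_k}(p,q_a)>4^k\sum_b\alpha_a(\{b\})\max_{z\in B(b,2r_k)}K_{n_k}(p,z) \tag{4.4}$$
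whenever $p$ is within distance $2r_k$ of $\operatorname{supp}\alpha_a$.

The cells are nested, so a weak limit point $\mu$ of $(\mu_k)$ gives each cell of order $k$ the same mass as $\mu_k$ does. Put $\nu=\sum_{k\ge1}2^{-k}\nu_k$. No atom of $\nu$ belongs to $\operatorname{supp}\mu$. Let $\mathbb P(Y=1)=\gamma$, and let $X$ have law $\mu$ given $Y=0$ and law $\nu$ given $Y=1$. Then $L^\star=0$.

Let $p\in\operatorname{supp}\mu$ lie in the cell of order $k-1$ centered at $a$. Write $n=n_k$ and $v=K_n(p,q_a)>0$. The bandwidth condition and (4.4) give $K_n\mu(p)\le4^{-k}w_av$. Hence the vote
$$V_0=\sum_{i=1}^n\mathbf 1_{\{Y_i=0\}}K_n(p,X_i)$$
has mean at most $n4^{-k}w_av$. By Markov's inequality,
$$\mathbb P(V_0\ge\lambda_av/2)\le2^{1-k}/\gamma .$$
The number of observations equal to $(q_a,1)$ is binomial with mean at least $\lambda_a$. By Chebyshev's inequality, the vote for the label $1$ is at least $\lambda_av/2$ with probability at least $1-4/k$. Therefore
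$$\mathbb P(g_{n_k}(p)=1)\ge1-2^{1-k}/\gamma-4/k\qquad\text{for all }p\in\operatorname{supp}\mu .$$
Integrating with respect to $\mu$ gives $\liminf_k\mathbb EL(g_{n_k})\ge1-\gamma$. □

For invariant kernels we use the sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976). For nonnegative functions on $\mathbb R^d$, it states that
$$\iint f_1(u)f_2(u-v)f_3(v)\,\mathrm du\,\mathrm dv\le(3/4)^{d/2}\,\|f_1\|_{3/2}\|f_2\|_{3/2}\|f_3\|_{3/2}. \tag{4.5}$$
Arias-de-Reyna et al. (1998) used sharp Young inequalities to show that random points of a convex body are far apart. We apply their idea to a suitably chosen level set of the kernel.

**Lemma 4.5** *Let $(K_n)$ be admissible. Let $D\subset\mathbb R^d$ be a closed ball of radius $r>0$ centered at $0$, and let $\iota:D\to M$ be a continuous injection such that each $K_n(\iota(u),\iota(v))$ depends only on $u-v$. If $R<\frac1{16}(4/3)^{3d/8}$, then $K_n$ has an $R$-hub in $\iota(D)$ for all large $n$.*

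**Proof:** Since $\iota^{-1}$ is uniformly continuous, for large $n$ we have $K_n(\iota(u),\iota(v))=0$ whenever $|u-v|\ge r/2$. Then $K_n(\iota(u),\iota(v))=f(u-v)$, where $f$ is continuous on $\mathbb R^d$, vanishes outside $D$, and satisfies $f(0)>0$.

Let $A_s=\{f\ge s\}$, and write $|\cdot|$ for Lebesgue measure. The function $s\mapsto s^2|A_s|$ is upper semicontinuous on $(0,\infty)$ and tends to $0$ at both ends. It therefore attains a positive maximum. After multiplying the kernel by a constant, we may assume that this happens at $s=1$. With $A=A_1$, we then have $|A_s|\le s^{-2}|A|$ for all $s>0$.

Put $\beta=(3/4)^{d/2}$. Applying (4.5) to the indicators of $A$, $A_s$ and $A$, and integrating in $s$, we obtain
$$\frac1{|A|^2}\int_A\int_Af(u-v)\,\mathrm du\,\mathrm dv\le\int_0^\infty\min\big(1,\beta s^{-4/3}\big)\,\mathrm ds=4\beta^{3/4}.$$
By Markov's inequality, the compact set
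$$A'=\Big\{u\in A:\ \frac1{|A|}\int_Af(u-v)\,\mathrm dv\le8\beta^{3/4}\Big\}$$
has measure at least $|A|/2$. Let $\alpha_0$ be the uniform distribution on $A'$. On $A'$ we have
$$f\ge1\qquad\text{and}\qquad f*\alpha_0\le16\beta^{3/4}.$$
Since $f$ is uniformly continuous, there are finitely supported probability measures $\alpha$ on $A'\setminus\{0\}$ with $f*\alpha$ arbitrarily close to $f*\alpha_0$ in the supremum norm. For a close enough approximation, the image of $\alpha$ under $\iota$ and the point $\iota(0)$ form an $R$-hub. □

### 4.3 Proof of Theorem 3.1

Clearly (iv) implies (ii) and (iii).

**Sufficiency of (i).** Write $M=\bigcup_lF_l$, where the sets $F_1\subset F_2\subset\cdots$ are nonempty, closed and finite-dimensional. By the embedding theorem and Tietze's theorem, there is a continuous map $e_l$ from $M$ to a Euclidean space that is injective on $F_l$. Put $u_1=1$ and $u_l(p)=\rho(p,F_{l-1})$ for $l\ge2$. Define a continuous map into Hilbert space by
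$$\Phi(p)=\big(c_l\,u_l(p)\,(1,e_l(p))\big)_{l\ge1},$$
where $c_l>0$ is chosen so that the $l$-th block has norm at most $2^{-l}$.

The index of the last nonzero block of $\Phi(p)$ is the least $l$ with $p\in F_l$, and this block determines $e_l(p)$. Thus $\Phi$ is injective, and we may take $\rho(p,q)=\|\Phi(p)-\Phi(q)\|$. Each $F_l$ is then isometric to a bounded subset of a Euclidean space. Set
$$K_n(p,q)=(1-\rho(p,q)/h_n)_+,\qquad h_n=1/\log(n+2).$$

Fix $k\ge1$ and a profile $\phi$, normalized by $\phi(1)=1$. The kernel $H_n=(\phi\circ K_n)^{\otimes k}$ satisfies
$$c\,\mathbf 1_{\{\rho\le h_n/2\}}\le H_n\le\mathbf 1_{\{\rho\le h_n\}},\qquad c=\phi(1/2)^k .$$
We now localize the argument of Devroye and Krzyżak (1989) and of Loubes and Pelletier (2008). Let $\mu$ be the law of $X$ on $M^k$, and let $E=F_l^k$. For a Borel set $A$ of diameter at most $h_n/2$, we have $\int_A\mathrm d\mu/H_n\mu\le1/c$.

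The set $E$ is a bounded subset of a normed space of some finite dimension $N$. It is therefore covered by $O(h_n^{-N})$ such sets $A$. Moreover, for any $q\in M^k$, the set $E\cap B(q,h_n)$ has diameter at most $2h_n$, so it is covered by a bounded number of them. Hence there is a constant $C$, independent of $n$, such that
$$\sup_{q\in M^k}\int_E\frac{H_n(p,q)}{H_n\mu(p)}\,\mu(\mathrm dp)\le C,\qquad \int_E\frac{\mathrm d\mu}{H_n\mu}\le Ch_n^{-N}. \tag{4.6}$$

Put $f(p)=\mathbb E[2Y-1\mid X=p]$ and, on $\operatorname{supp}\mu$,
$$f_n(p)=\frac{\sum_{i=1}^n(2Y_i-1)H_n(p,X_i)}{n\,H_n\mu(p)}.$$
The rule and the Bayes rule are the indicators of $\{f_n>0\}$ and $\{f>0\}$. The excess risk is the integral of $|f|$ over the set where they differ, so
$$L(g_n)-L^\star\le\mu(M^k\setminus E)+\Delta_n,\qquad \Delta_n=\int_E|f_n-f|\,\mathrm d\mu. \tag{4.7}$$

By (4.6), the operators $T_n\psi=H_n(\psi\mu)/H_n\mu$ map $L^1(\mu)$ to $L^1(E,\mu)$ with norm at most $C$. For continuous $\psi$, $T_n\psi\to\psi$ uniformly on $\operatorname{supp}\mu$. By density, $\mathbb Ef_n=T_nf\to f$ in $L^1(E,\mu)$. Furthermore $\operatorname{Var}f_n(p)\le1/(nH_n\mu(p))$, so (4.6) and the Cauchy–Schwarz inequality give
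$$\mathbb E\int_E|f_n-\mathbb Ef_n|\,\mathrm d\mu\le\big(Ch_n^{-N}/n\big)^{1/2}\to0 .$$
Thus $\mathbb E\Delta_n\to0$.

By (4.6), changing one observation changes $\Delta_n$ by at most $2C/n$. The inequality of McDiarmid (1989) gives
$$\mathbb P(\Delta_n-\mathbb E\Delta_n>\delta)\le\exp\big(-n\delta^2/(2C^2)\big),$$
so $\Delta_n\to0$ almost surely. Letting $l\to\infty$ in (4.7) proves (iv).

**Necessity of (i).** Suppose that (i) fails. Let $O$ be the union of all open sets that are contained in a countable union of finite-dimensional closed sets. By separability, $O$ is itself contained in such a union. Hence the closed set $F=M\setminus O$ is not empty.

If $p\in F$ and $r>0$, then $F\cap B(p,r)$ has infinite dimension, since otherwise $p$ would belong to $O$. Thus every nonempty relatively open subset of $F$ contains an infinite-dimensional closed set.

*Products.* Let $(K_n)$ and $(K'_n)$ be admissible, and put $H_n=K_n\otimes K_n'$. A nonempty relatively open subset of $F\times F$ contains a product $Z\times Z'$ of infinite-dimensional closed sets. Fix $J$. For large $n$, Proposition 4.3 provides $q,S_j,\sigma$ in $Z$ for $K_n$, and $q',S_j',\sigma'$ in $Z'$ for $K_n'$.

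We match the levels in opposite orders, as in Bohr's staircase construction (Saks, 1935). Let $\pi$ be the restriction of $\sigma\otimes\sigma'$ to
$$\bigcup_{j=1}^JS_j\times S'_{J+1-j}.$$
Its total mass is $J2^{J+1}$. Let $\alpha=\pi/(J2^{J+1})$. Multiplying the two inequalities (4.2), we find that every $z\in\operatorname{supp}\alpha$ satisfies
$$H_n(z,(q,q'))>2^{-J-7}H_n(\sigma\otimes\sigma')(z)\ge2^{-J-7}H_n\pi(z)=\frac J{64}\,H_n\alpha(z).$$
So $(\alpha,(q,q'))$ is a $J/64$-hub in $Z\times Z'$. Since $J$ is arbitrary, Lemma 4.4 applies to $F\times F$, and the rule breaks down. This proves the last assertion of the theorem and shows that (ii) fails.

*Profiles.* Let $(K_n)$ be admissible. Choose infinite-dimensional closed sets $Z_1,Z_2,\ldots\subset F$ such that every nonempty relatively open subset of $F$ contains one of them. Call $(q;x_1,\dots,x_N)$ an *$N$-star* for $K_n$ if $K_n(x_i,q)>0$ for all $i$ and $K_n(x_i,x_j)=0$ for $i\neq j$.

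Take a maximal subset of $Z_l$ on which $K_n$ vanishes off the diagonal. It is finite, and the sets $\{K_n(x,\cdot)>0\}$ attached to its points cover $Z_l$ and have diameter at most $2h(K_n)$. Since $\dim Z_l=\infty$, the multiplicity of this cover on $Z_l$ tends to infinity with $n$. Hence there are positive integers $N_n\to\infty$ such that each of $Z_1,\dots,Z_{N_n}$ contains an $N_n$-star for $K_n$.

Let $t_n>0$ be the least of the values $K_n(x_i,q)$ in these stars, and set
$$\phi(t)=\sup_n\,N_n^{-1/2}\min(1,t/t_n).$$
The partial maxima converge uniformly, so $\phi$ is a profile, and $\phi\le1$. Let $\alpha$ be uniform on the points $x_i$ of one of the stars. Then
$$(\phi\circ K_n)\alpha(x_i)\le1/N_n\qquad\text{and}\qquad\phi(K_n(x_i,q))\ge N_n^{-1/2}.$$
If $N_n\ge2$, the point $q$ is none of the $x_i$, so $(\alpha,q)$ is an $R$-hub for every $R<N_n^{1/2}$. By Lemma 4.4, the rule based on $\phi\circ K_n$ breaks down, and (iii) fails. □

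### 4.4 Proof of Theorem 3.2

In case (b), every nonempty relatively open subset of $M$ contains an injective affine image of a $d$-dimensional ball, for every $d$. The assertion follows from Lemmas 4.5 and 4.4, with $F=M$.

We turn to (a). If $G$ acts by isometries of a Riemannian metric, the kernels (2.1) are invariant. For $nh_n^d\to\infty$, they give a universally consistent rule by Theorem 3.1 of Loubes and Pelletier (2008).

Conversely, let $(K_n)$ be admissible and invariant, and suppose that its rule is universally consistent. The function
$$\rho'(p,q)=\sum_n2^{-n}\min\Big(1,\ \sup_{z\in M}|K_n(p,z)-K_n(q,z)|\Big)$$
is a continuous invariant pseudometric. It is a metric, because $K_n(p,p)>0=K_n(q,p)$ for $p\ne q$ and large $n$. By compactness it defines the topology of $M$. Replacing $G$ by its closure in the isometry group of $\rho'$, we may assume that $G$ is compact. The kernels remain invariant.

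Suppose that $\dim M=\infty$, and fix $d$. Every neighborhood of the identity in a compact group contains a closed normal subgroup $N$ such that $G/N$ is a Lie group (see Hofmann and Kramer, 2013, Theorem 2.2). Given $\varepsilon>0$, take $N$ with orbits of diameter less than $\varepsilon$. The orbit space $M/N$ is a homogeneous space of $G/N$, and hence a compact connected smooth manifold. Pulling back fine covers of it gives
$$m_\varepsilon(M)\le\dim(M/N)+1 .$$
By (4.1), the dimension of $M/N$ can therefore be made arbitrarily large.

Let $\Gamma$ be the quotient of $G$ that acts faithfully on $M/N$. It is a compact Lie group of dimension at least $\dim(M/N)$. Compact Lie groups of bounded rank have bounded dimension, so we can choose $N$ such that $\Gamma$ contains a torus $T=\mathbb R^d/\mathbb Z^d$.

By the principal orbit theorem (Bredon, 1972, Chapter IV), the stabilizers in $T$ of the points of a dense subset of $M/N$ are all conjugate. They are equal because $T$ is abelian, and trivial because the action is faithful. Let $p_0\in M$ lie above one of these points.

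Choose an element of $G$ whose image generates a dense subgroup of $T$. The closed subgroup $A$ that it generates is abelian and maps onto $T$. The dual map $\mathbb Z^d\to\widehat A$ is therefore injective. Since $\mathbb R^d$ is divisible, the inclusion $\mathbb Z^d\to\mathbb R^d$ extends to a homomorphism $\widehat A\to\mathbb R^d$. Its dual is a continuous homomorphism $\varphi:\mathbb R^d\to A$ that lifts the projection $\mathbb R^d\to T$.

The map $\iota(u)=\varphi(u)p_0$ is then injective near $0$, and
$$K_n(\iota(u),\iota(v))=K_n(\varphi(u-v)p_0,\,p_0).$$
By composing $\iota$ with an element of $G$ and restricting it to a small ball, we can place its image in any given nonempty open set. Since $d$ is arbitrary, Lemmas 4.5 and 4.4 show that the rule breaks down, a contradiction.

Hence $\dim M<\infty$. By a theorem of Montgomery and Zippin (1955, Section 6.3), if the isometry group of a finite-dimensional, locally compact, connected and locally connected metric space is transitive, then it is a Lie group. So the closed subgroup $G$ is a compact Lie group. The space $M$ is a homogeneous space of $G$, and hence a smooth manifold on which $G$ acts smoothly. Averaging any Riemannian metric over $G$ makes it invariant. □

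### 4.5 Proof of Theorem 3.3

**Part (a).** Let $(K_n)$ be admissible, and let $J\ge1$ satisfy $8\cdot4^J\le d+1$. For large $n$, insert the measure $\sigma$ and the point $q$ of Proposition 4.3 in (2.2). This gives
$$\kappa(K_n)\ge\sum_{j=1}^J2^j\,2^{-j-3}=J/8 .$$
If $d=\infty$, every $J$ is allowed. Otherwise take $J=\lfloor\log_4((d+1)/8)\rfloor$, which is at least $\frac12\log_2((d+1)/32)$. The lower bound follows, being trivial if this integer is not positive.

For the upper bound, let $d<\infty$. Take a finite open cover of $M$ of multiplicity at most $d+1$ by sets of diameter at most $1/n$, and a subordinate partition of unity $(\chi_i)$. Define
$$K_n(p,q)=\sum_i\psi(\chi_i(p),\chi_i(q)),\qquad \psi(a,b)=\big(2\min(a,b)-\max(a,b)\big)_+ .$$
This is a kernel with $K_n(p,p)=1$ and bandwidth at most $1/n$.

Fix $\mu$ and $q$. Only the indices with $b=\chi_i(q)>0$ contribute to $K_n(\cdot,q)$, and there are at most $d+1$ of them. For such an index, $\psi(\chi_i(p),b)$ is at most $b$, and it vanishes unless $b/2<\chi_i(p)<2b$.

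Split the set $\{b/2<\chi_i<2b\}$ into four Borel sets, on each of which the values of $\chi_i$ differ by a factor of at most $\sqrt2$. If $A$ is one of them, then $K_n\ge(2-\sqrt2)b/2\ge b/4$ on $A\times A$. Hence
$$\int_A\frac{\psi(\chi_i(p),b)}{K_n\mu(p)}\,\mu(\mathrm dp)\le4 .$$
Summing over the four sets and over the indices gives $\kappa(K_n)\le16(d+1)$.

**Part (b).** Devroye and Wagner (1980) proved that the kernel regression estimate on $\mathbb R^N$ is universally consistent when $h_n\to0$ and $nh_n^N\to\infty$. Their theorem applies to any bounded, nonnegative, compactly supported kernel that is bounded away from zero near the origin. If $d<\infty$, embed $M$ in $\mathbb R^{2d+1}$ and apply it to the kernels $(1-|p-q|/h_n)_+$.

Now let $d=\infty$, and let $(K_n)$ be admissible. By compactness and the sum theorem, there is a point $p_0$ such that every ball $B(p_0,r)$, $r>0$, has infinite dimension. By the sum theorem again, the annuli $\{s\le\rho(p_0,\cdot)\le r\}$ have unbounded dimension as $s\downarrow0$.

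Put $J_k=4^k$. We can thus choose annuli
$$Z_k=\{p:s_k\le\rho(p_0,p)\le r_k\},\qquad 0<r_{k+1}<s_k,\qquad \dim Z_k\ge8\cdot4^{J_k}.$$
Each $Z_k$ is at positive distance from the union of the others. Take $n_k\ge k$ so large that $h(K_{n_k})$ is less than this distance, and that Proposition 4.3 applies to $Z_k$, $J_k$ and $K_{n_k}$. Call its output $q_k$, $S_{k,j}$ and $\sigma_k$. Since $\sigma_k$ has mass $2^{J_k+1}-2$, the measure
$$\mu=\sum_{k\ge1}w_k(\sigma_k+\delta_{q_k}),\qquad w_k=\frac{2^{-k}}{2^{J_k+1}-1},$$
is a probability measure. Let $\eta(q_k)=2^{-k}/w_k$, let $\eta=0$ elsewhere, and put $Y=\eta(X)$. Then $\mathbb E|Y|=1$.

Let $\Omega_k$ be the event that, among the first $n_k$ observations, every atom of $\mu$ in $Z_k$ has a relative frequency between one half of its mass and twice its mass. The number of these atoms and their masses depend only on $k$. We may therefore also have chosen $n_k$ so large that $\mathbb P(\Omega_k)\ge1-2^{-k}$.

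Let $n=n_k$ and $p\in S_{k,j}$. Only observations in $Z_k$ contribute to $\eta_n(p)$. On $\Omega_k$, inequality (4.2) gives
$$\eta_n(p)\ge\frac{\eta(q_k)}4\cdot\frac{K_n(p,q_k)}{K_n(p,q_k)+K_n\sigma_k(p)}\ge\frac{\eta(q_k)}{4(1+2^{j+3})}\ge\frac{2^{-j}\eta(q_k)}{36}.$$
Since $\mu(S_{k,j})=2^jw_k$ and $\eta$ vanishes on $S_{k,j}$, it follows that on $\Omega_k$
$$\int_M|\eta_{n_k}-\eta|\,\mathrm d\mu\ge\frac{J_k\,w_k\,\eta(q_k)}{36}=\frac{2^k}{36}.$$
By the Borel–Cantelli lemma, with probability one $\Omega_k$ occurs for all large $k$. This completes the proof. □
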